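# ON QUASI-CONCAVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper concerns the maximization of a quasi-concave quotient of two polynomials under linear inequalities. The constraint set may be unbounded and the denominator may vanish on it. We show that the supremum is approached along a rational curve whose degree is bounded in terms of the degree of the two polynomials alone, and we determine the best bound. We also prove error bounds whose exponents depend only on that degree.

The notation is as follows:

- $S=\{X\in\mathbb R^n;\ AX\le B\}$ is a polyhedron, and $S^\circ$ is its relative interior;
- $C$ and $D$ are real polynomials of degree at most $d$, where $d\ge1$, and $f=C/D$;
- $E_0=0$ and $E_j=0!+1!+\dots+(j-1)!$, so that $E_1,E_2,\dots$ are $1,2,4,10,34,\dots$;
- $\gamma(d)=d^{\,d}\operatorname{lcm}(1,\dots,d)$.

**Problem 0:** Maximize $f(X)$ subject to $X\in S$, $D(X)>0$.

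We suppose that Problem 0 is feasible and denote its supremum by $s\le\infty$. Our only other assumption is

**(Q)** for every real $\lambda$, the set $U(\lambda)=\{X\in S^\circ;\ D(X)>0,\ C(X)>\lambda D(X)\}$ is convex.

This holds whenever the feasible set is convex and $f$ is quasi-concave on it. We write $S^*$ for the set of limits of convergent maximizing sequences, so that $S^*=\bigcap_{\lambda<s}\overline{U(\lambda)}$. If $D>0$ on $S$, it is the set of maximum points.

For $d=1$ condition (Q) is automatic. This case goes back to Isbell and Marlow [8] and to Charnes and Cooper [6]. Nabeya [15] solved it without assuming that $S$ is bounded or that $D$ has no zeros: the supremum is either attained or is the limit along a half-line $P+vQ$. In higher degree, attainment has been studied for convex polynomial programs [2] and their fractional counterparts [19]. For arbitrary polynomials one has the arcs of Jelonek and Kurdyka [9], whose degree is exponential in $n$.

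The results nearest to Theorem 1 below belong to conic programming. Lourenço, Muramatsu and Tsuchiya [13] showed that $d-1$ directions suffice to approach the cone in a weakly infeasible semidefinite problem of order $d$. For general cones the number of directions is bounded by lengths of chains of faces [11], [14].

Error bounds with exponents independent of $n$ are known for special classes, such as linear inequalities (Hoffman [7]), convex quadratic inequalities (Wang and Pang [18]), linear matrix inequalities (Sturm [17]) and symmetric cones (Lourenço [12]). The exponents in [4] and [10], for convex and for general polynomial systems, deteriorate exponentially with $n$. I know of no earlier bound independent of $n$ for all quasi-concave quotients of given degree, or for all convex sets with a boundary of given degree.

**Theorem 1:** *Assume* (Q). *There are vectors $Q_0,\dots,Q_d$ and scalars $z_0,\dots,z_d$ such that*

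$$X(v)=\frac{Q_0+v^{E_1}Q_1+\dots+v^{E_d}Q_d}{z_0+v^{E_1}z_1+\dots+v^{E_d}z_d}\tag{1}$$

*is feasible for all large $v$, and $f(X(v))\to s$ as $v\to\infty$. If $s<\infty$, then as $\varepsilon\to0$ there are feasible points with $f\ge s-\varepsilon$ and of norm $O(\varepsilon^{-E_d})$.*

*For every $d$, the number $d+1$ of terms, the degree $E_d$ of the curve and the exponent $E_d$ in the bound on the norm are best possible.*

**Theorem 2:** *Assume* (Q), *$s<\infty$ and $S^*\neq\emptyset$. For every bounded set of feasible points there is a constant $c$ such that on this set*

$$\operatorname{dist}(X,S^*)\le c\,(s-f(X))^{1/\gamma(d)}.$$

**Theorem 3:** *Let $M_1,\dots,M_m\subset\mathbb R^n$ be closed convex sets with interior points. Suppose that a non-zero polynomial $g_i$ vanishes on the boundary of $M_i$, that $\sum\deg g_i\le d$, and that $F=S\cap M_1\cap\dots\cap M_m$ is not empty. Then on every bounded set we have, for some constant $c$,*

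$$\operatorname{dist}(X,F)\le c\,\Big(\operatorname{dist}(X,S)+\sum_i\operatorname{dist}(X,M_i)\Big)^{1/\gamma(d)}.$$

By Theorem 1, the $d+1$ pairs $(Q_j,z_j)$ can serve as an optimal solution of Problem 0 whether or not the maximum exists. For $d=1$ the curve (1) is a half-line or tends to a point, which is Nabeya's alternative.

Theorem 3 requires no constraint qualification, and the $g_i$ need not be convex. It applies, for instance, to every hyperbolicity cone of degree $d$.

The number $\gamma(d)$ cannot be replaced by anything smaller than $d!$ in Theorem 2, or smaller than $E_d\ge(d-1)!$ in Theorem 3. Since $\operatorname{lcm}(1,\dots,d)=e^{O(d)}$, it is best possible up to a factor $e^{O(d)}$. I have not determined the exact best value. The constants in all three theorems depend on the data, and no algorithm is claimed. For $d\ge4$, Theorems 1 and 2 are false without (Q).

## Reduction to Problems of Lower Degree

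We prove Theorem 1 by passing repeatedly to tangent cones, in such a way that the degree of the boundary falls at each step. The construction is akin to facial reduction [5]. The form $p_u$ below is the localization used for hyperbolic polynomials by Atiyah, Bott and Gårding [1], but we need only convexity.

Let $K=\{y\in\mathbb R^N;\ \ell_j(y)\ge0\text{ for all }j\}$ be defined by finitely many non-zero linear forms, possibly none, and let its interior $K^\circ$ be non-empty. By a cone we mean a set invariant under multiplication by positive scalars.

A *region of $K$ with form $p$* is a non-empty open convex cone $U\subset K^\circ$ such that the non-zero homogeneous polynomial $p$ vanishes at every boundary point of $U$ in $K^\circ$. Two facts will be used constantly.

**(R)** A connected subset of $K^\circ$ which contains no zero of $p$ and meets $U$ is contained in $U$.

**(R′)** A connected subset of $K$ which contains no zero of $p$ and meets $\overline U$ is contained in $\overline U$.

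The first is immediate, and it shows that $U=K^\circ$ if $p$ is constant. For the second, let $y\in\overline U$ and $p(y)\neq0$. Applying (R) to the intersection of $K^\circ$ with a small ball about $y$, we see that $\overline U$ is a neighbourhood of $y$ in $K$. This gives (R′).

Put
$$\Lambda(p)=\{u;\ p(y+u)=p(y)\text{ for all }y\}.$$
This is a linear subspace, since a periodic polynomial in one variable is constant.

For $u\in\overline U$, let $K_u$ be the cone defined by those $\ell_j$ which vanish at $u$, and put
$$U_u=\{y;\ u+\sigma y\in U\text{ for all small }\sigma>0\}=U+\mathbb Ru.$$
The two descriptions agree because $\overline U+U\subset U$. Define the non-zero form $p_u$, of degree $\mu$, by
$$p(u+\sigma y)=\sigma^\mu\big(p_u(y)+O(\sigma)\big).\tag2$$
The error term is uniform for bounded $y$. If $\mu=\deg p$, then $p(u+y)=p(y)$ for all $y$. Hence
$$\deg p_u<\deg p\quad\text{whenever } u\notin\Lambda(p).\tag3$$

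**Lemma 1:** *$U_u$ is a region of $K_u$ with form $p_u$. If $y\in\overline{U_u}$ and $p_u(y)\ne0$, then $u+\sigma y\in\overline U$ and $p(u+\sigma y)\neq0$ for all small $\sigma>0$.*

*Proof.* Clearly $U_u$ is a non-empty open convex cone in $K_u^\circ$. Let $y$ be as stated. By (2) there are an open ball $\mathcal B$ about $y$ and a $\delta>0$ such that $p(u+\sigma y')\neq0$ for $y'\in\mathcal B$ and $0<\sigma<\delta$.

If $\delta$ is small enough, the connected set
$$\{u+\sigma y';\ y'\in\mathcal B\cap K_u^\circ,\ 0<\sigma<\delta\}$$
lies in $K^\circ$. It meets $U$, because $\mathcal B$ meets $U_u$. By (R) it lies in $U$. Therefore $u+\sigma y\in\overline U$ and $\mathcal B\cap K_u^\circ\subset U_u$. The last inclusion shows that $y$ is not a boundary point of $U_u$ in $K_u^\circ$. ∎

**Lemma 2:** *If $\Lambda$ is a subspace of $\Lambda(p)$, then $K\cap\overline{U+\Lambda}=\overline U$.*

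*Proof.* Let $u$ belong to the left side, and take $y\in U$ with $p(y)\ne0$. For $\sigma>0$ the point $u+\sigma y$ lies in $K^\circ$ and in the open convex cone $U+\Lambda$. Moreover $p(u+\sigma y)\neq0$ for small $\sigma>0$, since this polynomial in $\sigma$ has leading coefficient $p(y)$.

Write $u+\sigma y=y'+l$ with $y'\in U$ and $l\in\Lambda$. The segment from $y'$ to $y'+l$ lies in $K^\circ$, and $p$ is a non-zero constant on it. By (R) we have $u+\sigma y\in U$, and so $u\in\overline U$. The other inclusion is evident. ∎

**Lemma 3:** *Let $d\ge0$, and let $U_1\supset U_2\supset\cdots$ be regions of $K$ with forms $p_1,p_2,\dots$ of degree at most $d$. There is a curve*
$$y(t)=\sum_{j=0}^d t^{E_d-E_j}u_j$$
*such that the following hold for infinitely many $i$: the point $y(t)$ lies in $U_i$ for all small $t>0$, and $p_i(y(t))$ has order less than $d!$ at $t=0$.*

*Proof.* We use induction on $d$. The subspaces $\bigcap_{i\ge k}\Lambda(p_i)$ increase with $k$. After discarding finitely many regions, we may assume that they all equal one subspace $\Lambda$.

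Case (1): $\Lambda=\mathbb R^N$. This is always so if $d=0$. Every $p_i$ is constant and $U_i=K^\circ$, so a constant curve in $K^\circ$ will do.

Case (2): $\Lambda\ne\mathbb R^N$. Let $\pi$ be the projection onto $\mathbb R^N/\Lambda$. The cones $\overline{\pi U_i}$ are non-zero, closed and decreasing. By compactness of the unit sphere they have a common non-zero vector. Since $K$ is polyhedral, $\pi K$ is closed, so this vector is $\pi u$ for some $u\in K$.

By Lemma 2, $u\in\overline{U_i}$ for every $i$. Since $u\notin\Lambda$, we have $u\notin\Lambda(p_i)$ for infinitely many $i$, and we retain only these indices. By Lemma 1 and (3), the sets $(U_i)_u$ are decreasing regions of $K_u$ whose forms have degree at most $d-1$. Let $y'(t)$ be the curve which the induction hypothesis gives for them, and put
$$b=(d-1)!,\qquad y(t)=u+t^by'(t).$$
This curve has the required shape, because $E_d-E_{d-1}=b$.

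Fix an index $i$ for which $y'$ has the two stated properties, and let $\mu=\deg(p_i)_u$. For small $t$ and $0<\sigma\le t^b$, the point $u+\sigma y'(t)$ lies in $K^\circ$, and
$$p_i(u+\sigma y'(t))=\sigma^\mu\big((p_i)_u(y'(t))+O(t^b)\big).$$
This is not zero, since $(p_i)_u(y'(t))$ has order less than $b$. For fixed small $t$, the point lies in $U_i$ when $\sigma$ is small enough. By (R) it still does when $\sigma=t^b$. Finally, the order of $p_i(y(t))$ is less than $\mu b+b\le d!$. ∎

We return to the polyhedron $S$. Replacing $\mathbb R^n$ by the affine hull of $S$, we may suppose in Theorems 4 and 5, and in their applications, that $S^\circ$ is open.

**Theorem 4:** *Let $W_1\supset W_2\supset\cdots$ be non-empty open convex subsets of $S^\circ$. Suppose that the boundary points of $W_i$ in $S^\circ$ are zeros of a non-zero polynomial $g_i$ of degree at most $d$. Then there is a curve* (1) *which, for each $i$, lies in $W_i$ for all large $v$.*

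*Proof.* Put
$$K=\{(Y,z);\ AY\le Bz,\ z\ge0\},\qquad U_i=\{(zX,z);\ X\in W_i,\ z>0\}.\tag4$$
Then $U_i$ is a region of $K$ with form $z^dg_i(Y/z)$. Since the $U_i$ decrease, the curve of Lemma 3 ultimately lies in each of them. Write $u_j=(Q_j,z_j)$ and $t=1/v$. ∎

*Proof of Theorem 1.* For $\lambda<s$ the set $U(\lambda)$ is non-empty, open and convex. The polynomial $C-\lambda D$ is not zero, and it is non-negative on the closure of this set.

Case (1): for some $\lambda<s$, there is a boundary point $Q\in S^\circ$ of $U(\lambda)$ at which $C-\lambda D>0$. As $Q\notin U(\lambda)$, we must have $D(Q)=0<C(Q)$. For $P\in U(\lambda)$, the curve $(P+vQ)/(1+v)$ stays in $U(\lambda)$, and $f\to\infty=s$ along it.

Case (2): there is no such point. Apply Theorem 4 to $W_i=U(\lambda_i)$ and $g_i=C-\lambda_iD$, where $\lambda_i$ increases strictly to $s$.

If $s<\infty$, the rational function $s-f(X(v))$ tends to zero and is therefore $O(1/v)$. Also $|X(v)|=O(v^{E_d})$. This gives the bound on the norm. Sharpness is shown in Example 1. ∎

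Theorem 4 applies equally to the minimum of several quotients which satisfy (Q) and whose denominators are positive on $S^\circ$. One takes $g_i$ to be a product, and $d$ to be the sum of the degrees.

## Error Bounds for Problem 0

We shall show that shrinking convex sets contract, in fixed coordinates, like powers of a parameter. We then show that the exponents have a common denominator bounded in terms of $d$. Weighted coordinates of this kind were used by Schulz [16] for convex hypersurfaces of finite type.

We need the following facts from [3]:

- A semialgebraic set has finitely many connected components, each semialgebraic.
- Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and semialgebraic families of non-empty sets have semialgebraic selections.
- A semialgebraic function of $\varepsilon>0$ has a convergent Puiseux expansion for small $\varepsilon$.

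Consider a decomposition $\mathbb R^N=\bigoplus_aH_a$ into non-zero subspaces, indexed by finitely many real numbers $a$ which we call weights. We write $y_a$ for the component of $y$ in $H_a$, and put
$$T_\tau y=\sum_a\tau^ay_a\qquad(\tau>0).$$

**Lemma 4:** *Suppose that each $\ell_j$ depends on one component only. Let $U$ be a region of $K$ with form $p$, and let $T_\tau U\subset U$ for $0<\tau\le1$. Then there is a $y\in\overline U$ with $p(y)\neq0$ which has at most $\deg p$ non-zero components.*

*Proof.* We use induction on $\deg p$. If $p$ is constant, take $y=0$. Otherwise $\Lambda=\bigoplus_a(\Lambda(p)\cap H_a)$ is a proper subspace. Take $x\in U\setminus\Lambda$, let $a$ be the least weight with $x_a\notin\Lambda$, and put $u=x_a$. Then $u\in K$ and $u\notin\Lambda(p)$.

The points $\tau^{-a}T_\tau x$ lie in $U$, and they tend to $u$ modulo $\Lambda$ as $\tau\to0$. Hence $u\in\overline U$ by Lemma 2.

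The region $U_u=U+\mathbb Ru$ of $K_u$ again satisfies the hypotheses. By (3) and induction, there is a $y'\in\overline{U_u}$ with $p_u(y')\ne0$ and fewer than $\deg p$ non-zero components. By Lemma 1 we may take $y=u+\sigma y'$ with $\sigma$ small. ∎

**Theorem 5:** *Let $W\subset S^\circ\times(0,1)$ be open, and let its sections $W_\varepsilon=\{X;\ (X,\varepsilon)\in W\}$ be non-empty, convex and increasing with $\varepsilon$. Suppose that the boundary points of $W$ in $S^\circ\times(0,1)$ are zeros of a non-zero polynomial $g(X,\varepsilon)$ of degree at most $d$ in $X$. Put $F=\bigcap_\varepsilon\overline{W_\varepsilon}$.*

*Then for every bounded set there is a constant $c$ such that, for all small $\varepsilon$, every point $X\in\overline{W_\varepsilon}$ of this set satisfies*
$$\operatorname{dist}(X,F)\le c\,\varepsilon^{1/\gamma(d)}.$$

*Proof.* Form $K$ and the cones $U_\varepsilon$ from $S$ and $W_\varepsilon$ as in (4). For $y=(Y,z)$ put $p(y,\varepsilon)=z^dg(Y/z,\varepsilon)$. We consider only $\varepsilon$ so small that $p(\cdot,\varepsilon)$ is not the zero form. Then $U_\varepsilon$ is a region of $K$ with this form.

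The part of $W$ where $g\neq0$ is a union of components of $(S^\circ\times(0,1))\setminus\{g=0\}$. The set $W_\varepsilon$ is the interior of the closure of its section. Hence the family $U_\varepsilon$ is semialgebraic.

**1) The weights.** Let $Z_\varepsilon=\{x\in U_\varepsilon;\ |x|<1\}$, and let $\|\cdot\|_\varepsilon$ be the norm whose open unit ball is the convex hull of $Z_\varepsilon\cup(-Z_\varepsilon)$. For $y\neq0$, the function $\|y\|_\varepsilon$ is semialgebraic and at least $|y|$. So it has the exact order $\varepsilon^{-w(y)}$ for some rational $w(y)\ge0$.

The sets $\{y;\ w(y)\le a\}\cup\{0\}$ are subspaces which increase with $a$. Choose a decomposition $\mathbb R^N=\bigoplus H_a$ in which these subspaces are $\bigoplus_{b\le a}H_b$. For small $\varepsilon$ we then have
$$\|T_\varepsilon y\|_\varepsilon\le c_1|y|\quad\text{for all }y.\tag5$$
We claim that also
$$|T_\varepsilon^{-1}x|\le c_2\quad\text{for all }x\in Z_\varepsilon.\tag6$$

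Choose a semialgebraic curve $x(\varepsilon)\in Z_\varepsilon$ on which $|T_\varepsilon^{-1}x|$ is at least half its supremum over $Z_\varepsilon$. Let $h$ be the largest weight, and expand
$$x(\varepsilon)=\sum_{k=1}^{\nu}\varepsilon^{b_k}x^{(k)}+O(\varepsilon^h),$$
with distinct exponents $b_k$. The remainder stays bounded in the norm $\|\cdot\|_\varepsilon$, and also after $T_\varepsilon^{-1}$ is applied.

For $j=0,\dots,\nu-1$ we have $x(2^{-j}\varepsilon)\in Z_\varepsilon$, because the family is nested. Hence the vectors $\sum_k2^{-jb_k}\varepsilon^{b_k}x^{(k)}$ are bounded in $\|\cdot\|_\varepsilon$. The Vandermonde matrix $(2^{-jb_k})$ is invertible, so each $\varepsilon^{b_k}x^{(k)}$ is bounded in this norm. Thus $x^{(k)}\in\bigoplus_{a\le b_k}H_a$. It follows that $T_\varepsilon^{-1}x(\varepsilon)$ is bounded, which proves (6).

**2) The limit region.** Expand $p(T_\varepsilon y,\varepsilon)$ and $\ell_j(T_\varepsilon y)$ in powers of $\varepsilon$. Let their lowest non-zero terms be $\varepsilon^\kappa q(y)$ and $\varepsilon^{\kappa_j}\ell_j'(y)$. Then $q$ is a form of degree $d$, and each $\ell'_j$ depends on one component only. Let $K'$ be the cone where all $\ell'_j\ge0$, and let $G$ be the interior of the convex cone
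$$\{y;\ T_\varepsilon y\in U_\varepsilon\text{ for all small }\varepsilon\}.$$

We first show that $G$ is not empty. By (6), the closures of the sets $T_\varepsilon^{-1}Z_\varepsilon$ converge in the Hausdorff metric along some sequence $\varepsilon\to0$. The limit is convex and contains $0$, and by (5) it spans $\mathbb R^N$. So it has interior points, and some ball lies in $T_\varepsilon^{-1}Z_\varepsilon$ for arbitrarily small $\varepsilon$. By semialgebraicity, each point of the ball does so for all small $\varepsilon$.

Clearly $G\subset K'$. Let $y$ be an interior point of $K'$ with $q(y)\neq0$. For a small open ball $\mathcal B$ about $y$ and all small $\varepsilon$, the set $T_\varepsilon\mathcal B$ lies in $K^\circ$ and contains no zero of $p(\cdot,\varepsilon)$. If $\mathcal B$ meets $G$, then (R) gives $\mathcal B\subset G$. Hence $G$ is a region of $K'$ with form $q$. It has three further properties.

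(a) $T_\tau G\subset G$ for $0<\tau\le1$. This follows from $U_{\tau\varepsilon}\subset U_\varepsilon$.

(b) Zero is a weight, and $|y|\le c_2|y_0|$ on $\overline G$. To see this, let $y\in G$ and put $y_0=\lim_{\varepsilon\to0}T_\varepsilon y$. If $|y_0|<1$, then $T_\varepsilon y\in Z_\varepsilon$ for small $\varepsilon$, and (6) gives $|y|\le c_2$. Both assertions now follow by homogeneity.

(c) Take coordinates adapted to the decomposition. To a monomial of degree $\alpha_a$ in $y_a$ assign the number $\sum_a\alpha_aa$. For any two monomials of $q$ these numbers differ by an integer, since each differs from $\kappa$ by an integer.

**3) A common denominator.** By Lemma 4 there is a $y\in\overline G$ with $q(y)\neq0$ and at most $d$ non-zero components. By (b), $y_0$ is one of them. Let $I$ be the set of positive weights $a$ with $y_a\neq0$, so that $r=|I|\le d-1$.

Let $J$ be either $I$, or $I$ with one more positive weight adjoined. Let $q_J$ be the restriction of $q$ to $H_0\oplus\bigoplus_{a\in J}H_a$; it is not zero. We claim that

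$$\text{the multidegrees }(\alpha_a)_{a\in J}\text{ of the monomials of }q_J\text{ affinely span }\mathbb R^J.\tag7$$

The cone $K'$ is a product of full-dimensional cones in the spaces $H_a$. So, after a small perturbation permitted by (R′), we may assume for this claim that $y_a\ne0$ for every $a\in J$.

If (7) fails, there are real numbers $\beta_a$, not all zero, such that $\sum_{a\in J}\alpha_a\beta_a$ is the same for all monomials of $q_J$. The path
$$y_0+\sum_{a\in J}\tau^{\beta_a}y_a\qquad(0<\tau<\infty)$$
lies in $K'$, and along it $q$ equals $q(y)$ times a power of $\tau$. By (R′) the path lies in $\overline G$. But it is unbounded, while its component in $H_0$ is constant. This contradicts (b), and (7) is proved.

First take $J=I$, and choose $r+1$ affinely independent multidegrees. They lie in the simplex $\alpha\ge0$, $\sum\alpha_a\le d$, which has volume $d^r/r!$. So the determinant of their differences has absolute value $\Delta_0$ with $1\le\Delta_0\le d^r$; we put $\Delta_0=1$ if $r=0$. By (c) and Cramer's rule, $\Delta_0a$ is an integer for every $a\in I$.

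Next let $a\notin I$ be a positive weight, and take $J=I\cup\{a\}$. By (7), some monomial of $q_J$ has degree $k$ in $y_a$ with $1\le k\le d$. Comparing it with a monomial of $q_I$ by means of (c), we find that $k\Delta_0a$ is an integer.

Consequently all the weights are integral multiples of $1/\Delta$, where
$$\Delta=\Delta_0\operatorname{lcm}(1,\dots,d),\qquad d\Delta\le\gamma(d).$$

**4) The estimate.** Fix $e\in G$ with $q(e)\neq0$, and put $\eta=\varepsilon^{1/\Delta}$. All exponents in the expansions of step 2 are multiples of $1/\Delta$. Hence, for $|y|\le c_2+|e|$ and $0<\tau\le\varepsilon$,
$$|\tau^{-\kappa}p(T_\tau y,\tau)-q(y)|\le c_3\eta,\qquad|\tau^{-\kappa_j}\ell_j(T_\tau y)-\ell'_j(y)|\le c_3\eta.\tag8$$

Let $x\in Z_\varepsilon$ and $y=T_\varepsilon^{-1}x$. Then $|y|\le c_2$ and $\ell'_j(y)\ge-c_3\eta$. Put $\rho=c_4\eta^{1/d}$. The polynomial $\sigma\mapsto q(y+\sigma e)$ has degree $d$ and leading coefficient $q(e)$. One of the $d+1$ numbers $2\rho,4\rho,\dots,2(d+1)\rho$ is at distance at least $\rho$ from all its complex roots. Call this number $\sigma$, and put $u=y+\sigma e$.

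If $c_4$ is chosen large, independently of $x$ and $\varepsilon$, then
$$|q(u)|\ge|q(e)|\rho^d>c_3\eta,\qquad\ell'_j(u)\ge2\rho\,\ell'_j(e)-c_3\eta>c_3\eta.$$
For small $\varepsilon$ we have $\sigma\le1$, so (8) applies to $u$. Therefore $T_\tau u\in K^\circ$ and $p(T_\tau u,\tau)\neq0$ for all $0<\tau\le\varepsilon$.

For small $\varepsilon$ we also have $T_\varepsilon u=x+\sigma T_\varepsilon e\in U_\varepsilon$. The hypothesis on the boundary of $W$ now shows, by connectedness, that $T_\tau u\in U_\tau$ for all $0<\tau\le\varepsilon$. Letting $\tau\to0$, we find that $u_0$ lies in the closure of every cone of the family. Every positive weight is at least $1/\Delta$, so
$$|x-u_0|\le|T_\varepsilon y-y_0|+\sigma|e_0|=O(\eta^{1/d})=O(\varepsilon^{1/\gamma(d)}),$$
uniformly in $x$.

Finally, let $X\in W_\varepsilon$ lie in the given bounded set. Apply the estimate to $x=\delta(X,1)$, with a fixed $\delta>0$ so small that $|x|<1$. Write $u_0=(Y,z)$. For small $\varepsilon$ we have $z\ge\delta/2$. Thus $Y/z\in F$ and $|X-Y/z|=O(\varepsilon^{1/\gamma(d)})$. Applying this to a slightly larger bounded set, we obtain the estimate for $X\in\overline{W_\varepsilon}$ by continuity. ∎

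*Proof of Theorem 2.* Take $W_\varepsilon=U(s-\varepsilon)$ and $g=C-(s-\varepsilon)D$. At a boundary point of $W$ in $S^\circ\times(0,1)$ with $g\neq0$ we would have $D=0<C$, and this is impossible because $s<\infty$. So Theorem 5 applies, with $F=S^*$.

Every feasible $X$ with $s-f(X)<\varepsilon$ lies in $\overline{W_\varepsilon}$. This proves the inequality when $s-f(X)$ is small. For the other points it holds after $c$ is enlarged, since $\operatorname{dist}(X,S^*)$ is bounded on the given set. ∎

*Proof of Theorem 3.* Choose interior points $P_i$ of $M_i$ with $g_i(P_i)\neq0$, and choose $\rho>0$ so that the ball of radius $\rho$ about $P_i$ lies in $M_i$. Put
$$W_\varepsilon=\{X\in S^\circ;\ (1-\varepsilon)X+\varepsilon P_i\in\operatorname{int}M_i\text{ for all }i\},\qquad g=\prod_ig_i\big((1-\varepsilon)X+\varepsilon P_i\big).$$
Setting $\varepsilon=1$ shows that $g$ remains non-zero when $X$ is restricted to the affine hull of $S$. The sets $W_\varepsilon$ are convex and increase with $\varepsilon$.

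A point of $S$ whose distance from every $M_i$ is less than $\rho\varepsilon$ lies in $\overline{W_\varepsilon}$. In particular the $W_\varepsilon$ are non-empty, and their closures intersect in $F$. Theorem 5 now gives the inequality for $X\in S$, as in the preceding proof. For general $X$, apply it to the nearest point of $S$. ∎

## Examples

The first two examples use the same polynomials in $x_1,\dots,x_d$. Given an affine function $q_1$ of $x_1$, put
$$q_k=x_kq_{k-1}-x_{k-1}^{\,k}\quad(2\le k\le d),\qquad R_k=\{X;\ q_1>0,\dots,q_k>0\}.$$
We have $\deg q_k\le k$, and $x_2,\dots,x_k$ are positive on $R_k$. In the open positive orthant, $R_d$ is defined by $q_d>0$ alone.

We show by induction that $R_k$ is convex and that $q_k^{1/k}$ is concave on it. The function $\xi^k/\zeta^{k-1}$ is convex and non-increasing in $\zeta$ for $\xi\ge0$, $\zeta>0$; when $k=2$ this holds for all real $\xi$. Substituting $\xi=x_{k-1}$ and $\zeta=q_{k-1}^{1/(k-1)}$, we see that
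$$h=x_k-x_{k-1}^{\,k}/q_{k-1}$$
is concave on $R_{k-1}$. Thus $R_k=R_{k-1}\cap\{h>0\}$ is convex. Also $q_k^{1/k}=\zeta^{(k-1)/k}h^{1/k}$ is a weighted geometric mean of positive concave functions, and so is concave.

**Example 1.** Let $S$ be the non-negative orthant of $\mathbb R^d$, put $x_0=1$, and maximize
$$f=-\sum_{k=1}^d\frac{x_{k-1}^{\,k}}{x_1x_2\cdots x_k}.$$
With $D=x_1\cdots x_d$, the numerator $C$ has degree at most $d$. For $q_1=\varepsilon x_1-1$ we have $q_d=C+\varepsilon D$. Hence $U(-\varepsilon)=R_d$ for $\varepsilon>0$, and (Q) holds. Choosing $x_1,x_2,\dots$ successively large shows that $s=0$.

Let $f(X)\ge-\varepsilon$ with $0<\varepsilon<1$, and write $x_k/x_{k-1}=\varepsilon^{-b_k}$. The $k$-th term of the sum is at most $\varepsilon$, which means that
$$b_k\ge1+\sum_{j<k}(j-1)b_j.$$
Since $1+\sum_{j<k}(j-1)\,(j-1)!=(k-1)!$, induction gives $b_k\ge(k-1)!$. Therefore
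$$x_d\ge\varepsilon^{-E_d},$$
and the bound on the norm in Theorem 1 is exact.

If $f\to0$ along a rational curve as $v\to\infty$, then $f=O(1/v)$. So $x_d$ grows at least like $v^{E_d}$, and the curve has degree at least $E_d$.

Along any maximizing sequence, all the quotients $x_k/x_{k-1}$ tend to infinity. Hence no affine hyperplane contains such a sequence, and $d+1$ terms are needed in (1), whatever exponents are used. This completes the proof of Theorem 1.

**Example 2.** Let $d\ge2$ and $q_1=1$. On $\overline{R_d}$ we have $0\le x_{k-1}^{\,k}\le x_kq_{k-1}$ and $0\le q_k\le x_kq_{k-1}$. Hence $q_d$ vanishes on the boundary of $R_d$, and the origin is the only point of $\overline{R_d}$ with $x_d=0$.

Consider the curve $x_k=c_kt^{E_k}$ with $c_1=1$. The identity $E_k+(k-1)E_{k-2}=kE_{k-1}$ shows that $q_k$ is a constant multiple of $t^{kE_{k-1}}$ along it. If $c_2,c_3,\dots$ are chosen successively large, these constants are positive. The curve then lies in $R_d$, at distance at least $t$ from the origin.

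1) Maximize $f=-x_d^{\,d}/q_d$ with $S=[0,1]^d$ and $D=q_d$. The set
$$U(-\varepsilon)=S^\circ\cap R_d\cap\{x_d<(\varepsilon q_d)^{1/d}\}$$
is convex. Along the curve, $-f$ is a positive multiple of $t^{dE_d-dE_{d-1}}=t^{d!}$. We have $s=0$ and $S^*=\{0\}$. So Theorem 2 fails with any number less than $d!$ in place of $\gamma(d)$.

2) Take $M_1=\overline{R_d}$ and $S=\{x_d=0\}$, so that $F=\{0\}$. The curve lies in $M_1$, at distance $c_dt^{E_d}$ from $S$. So Theorem 3 fails with any number less than $E_d$ in place of $\gamma(d)$.

**Example 3.** The classical device of repeated squaring shows that (Q) is needed when $d\ge4$. Let $D=1$, and let $S$ be the non-negative orthant of $\mathbb R^n$. The quartic
$$f=-x_1^2-(1-x_1x_2)^2-\sum_{k=2}^{n-1}(x_{k+1}-x_k^2)^2$$
has supremum $0$. Along a maximizing curve, $x_2\to\infty$ and $x_{k+1}\sim x_k^2$ for $k\ge2$. A rational maximizing curve therefore has degree at least $2^{n-2}$.

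Similarly, the quartic
$$f=-x_n^2-\sum_{k=1}^{n-1}(x_{k+1}-x_k^2)^2$$
has the origin as its only maximum point, and it equals $-t^{2^n}$ at the point $x_k=t^{2^{k-1}}$. So no exponent independent of $n$ is possible in Theorem 2 without (Q).
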